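\documentclass[a4paper]{article}

\usepackage{amsmath, amssymb, amsthm, booktabs, enumitem}
\usepackage[a4paper]{geometry}
\usepackage[authoryear, round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\myS}{\operatorname{S}}
\newcommand{\myT}{\operatorname{T}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\setlist[enumerate,1]{label={(\alph*)}}

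\begin{document}

\title{Calibration by Optimum Score Estimation: \\
Symmetry, Collapsing Hierarchies, and the Price of In-Sample Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares regression with an intercept passes two calibration checks on
every data set: the residuals sum to zero, and they are orthogonal to the
fitted values.  Isotonic regression passes all such checks.  We determine what
lies between.  The setting is global minimization of a regular score on a
finite design, under any closed model or any nonnegative, lower semicontinuous
penalty with a free tuning constant.  A calibration equation then holds on all
data sets exactly when the model or penalty has a corresponding symmetry.  For
point forecasts on the real line under canonical loss, a method that guarantees
unconditional calibration guarantees at most three independent equations with
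locally Lipschitz weights, or else full conditional calibration, apart from a
periodic exception.  For positive predictive distributions on $K$ outcomes and
smooth proper scores with nondegenerate Hessian, guaranteed class-wise
calibration forces auto-calibration.  Under maximum likelihood so does
threshold calibration, and so do probabilistic and marginal calibration taken
together.  Among analytic scores, threshold calibration escapes this collapse
exactly when the score splits across thresholds, as the ranked probability
score does.  Finally, suppose that the loss is smooth, the outcomes are
independent and nondegenerate, and the true values fill a $d$-dimensional cube.
Then a score minimizer that guarantees full calibration has mean squared error
at least of order $n^{-2/(d+2)}$ with probability tending to one, even if it is
tailored to the truth.  The order is sharp.
\end{abstract}

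\section{Introduction}  \label{sec:introduction}

Fitted values should agree with the outcomes to which they were fitted, and
many regression methods ensure some agreement by construction.  Generalized
linear models with canonical link and intercept reproduce the sample mean,
which actuaries call the balance property \citep{Wuthrich2026}.  Isotonic
regression is conditionally calibrated on its training data, and this underlies
stable reliability diagrams \citep{Dimitriadis2021}.  Isotonic distributional
regression, which minimizes the continuous ranked probability score (CRPS), is
threshold calibrated \citep{Henzi2021}.  Such guarantees also matter for
forecasting.  \citet{Allen2025} show that a method that is calibrated on every
training set yields conformal guarantees of the same kind out of sample.  Much
effort has therefore gone into finding further methods of this type, notably
multiclass versions of isotonic regression \citep{Berta2024, Bao2026}.

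\citet{GR2023} arrange the notions of calibration in hierarchies, which
\citet{Resin2026} extend.  They also explain the simplest of the above
guarantees.  By their Theorem 2.26, a point forecast of a functional $\myT$ is
unconditionally calibrated exactly when no shift lowers its canonical loss, so
that any model with an intercept is unconditionally calibrated in sample.  At
the other end of the hierarchy, \citet{Blasiok2023} show that a binary
predictor is nearly calibrated exactly when Lipschitz post-processing barely
lowers its loss.  Both results characterize a given forecast, and both give
sufficient conditions on a model.  They leave open which levels of the
hierarchies can be guaranteed by minimizing a score, and at what statistical
cost.

\begin{figure}[t]
\centering
\small
\begin{tabular}{llcl}
\toprule
Score & Guaranteed on every data set & & Consequence \\
\midrule
Canonical & UC and three more equations, not all periodic
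          & $\Rightarrow$ & conditional calibration \\
\midrule
Any regular proper score & class-wise calibration & $\Rightarrow$ & auto-calibration \\
Logarithmic, quadratic & threshold calibration & $\Rightarrow$ & auto-calibration \\
Logarithmic & probabilistic and marginal calibration & $\Rightarrow$ & auto-calibration \\
Ranked probability & threshold calibration & $\not\Rightarrow$ & auto-calibration \\
\bottomrule
\end{tabular}
\caption{Main findings of Section \ref{sec:hierarchies} for optimum score
estimators.  The first row assumes linearly independent equations and
Assumption \ref{as:point}, and UC stands for unconditional calibration.  The
other rows concern positive distributions on $K \geq 3$ outcomes under
Assumption \ref{as:dist}.  None of the implications holds for individual
forecasts.  \label{fig:preview}}
\end{figure}

This paper addresses both questions for exact guarantees and global minimizers
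on a finite design.  Neither convexity nor smoothness of the model is assumed.
Section \ref{sec:symmetry} shows that the intercept mechanism is the only one
there is.  A calibration equation holds on all data sets if, and only if, the
model or penalty is invariant under an associated flow of recalibration maps.
Since flows can be composed, two guarantees generate a third.

Section \ref{sec:hierarchies} shows that this leaves few possibilities, as
summarized in Figure \ref{fig:preview}.  For point forecasts, Theorem
\ref{th:three} lists all systems of equations that can be guaranteed along with
unconditional calibration.  Apart from periodic variants, there is room for a
calibration intercept, a calibration slope, and one more equation, and then for
nothing short of conditional calibration.  For predictive distributions on
finitely many outcomes, Theorem \ref{th:collapse} shows that notions known to
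be strictly weaker than auto-calibration become equivalent to it.  It also
explains the role of the CRPS in isotonic distributional regression.  Among
positive fits, no maximum likelihood method can guarantee threshold calibration
without being a binning method.

Section \ref{sec:price} turns to the cost.  For smooth losses and true values
that fill a cube, Theorem \ref{th:price} bounds the error of every fully
calibrated score minimizer from below.  The bound holds at each such truth, so
it is not of minimax type.  In least squares regression, a correct linear model
guarantees two equations and converges at rate $n^{-1}$, whereas four fixed
equations that include unconditional calibration force the rate $n^{-2/3}$.
For $K$ ordered outcomes, the best rate compatible with guaranteed threshold
calibration is $n^{-2/(K+1)}$ under maximum likelihood, while $n^{-2/3}$ is
attainable under the ranked probability score.

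The geometric tools are classical.  The passage from normal vectors to
invariance and to Lie brackets goes back to \citet{Bony1969}, with versions for
semicontinuous functions in \citet[Chapter 4]{Clarke1998}.  The number three
stems from Lie's classification of finite-dimensional algebras of vector fields
on the line \citep[see][]{Olver1995}, and \citet{Giblin2006} give a related
classification for groups acting on the circle.  We also use orbits of vector
fields \citep{Sussmann1973}, applied to tuples of points as in ensemble control
\citep{Agrachev2022}.  To our knowledge, their link to calibration, the
resulting hierarchies, and the lower bound are new.  Section
\ref{sec:discussion} discusses implications and limitations, and two appendices
hold supporting constructions.

\section{Calibration equations and symmetries}  \label{sec:symmetry}

Throughout, $|\cdot|$ is the Euclidean norm, and smooth means infinitely
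differentiable.

\subsection{Optimum score estimation}  \label{sec:setting}

There are $n$ design points, that is, distinct covariate values, labeled
$1, \ldots, n$.  A \emph{configuration} $x = (x_1, \ldots, x_n)$ assigns to
each of them a forecast in an open convex set $\cX \subseteq \real^d$.  A
forecast $u \in \cX$ incurs the score $\myS(u,y)$ when the outcome is $y$.  We
call the score \emph{regular} if one of the following two assumptions holds.

\begin{assumption}[point forecasts]  \label{as:point}
We have $d = 1$, $\cX = \real$, and
$\myS(u,y) = \int_0^u V(t,y) \dd t + b(y)$, where $V$ is measurable, and
nondecreasing and left-continuous in its first argument.  For every
$u \in \real$ there are outcome distributions $Q^-$, $Q^0$, and $Q^+$ for which
$\bar V(t,Q) = \int V(t,y) \dd Q(y)$ is finite for all $t$ and continuous at
$t = u$, such that
\[
\bar V(u,Q^-) < 0 = \bar V(u,Q^0) < \bar V(u,Q^+),
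\]
and $|\bar V(t,Q^0)| \geq c \, |t-u|$ for some $c > 0$ and all $t$ near $u$.
\end{assumption}

Here $V$ identifies a functional $\myT$, and $\myS$ is its canonical loss.  The
canonical losses of \citet{GR2023} for the mean, quantiles, expectiles, and
Huber functionals qualify, as is seen by taking normal distributions.  So do
the Bernoulli and Poisson deviances on the scale of the natural parameter,
where $V(u,y) = (1+e^{-u})^{-1} - y$ and $V(u,y) = e^u - y$.

\begin{assumption}[predictive distributions]  \label{as:dist}
The outcomes are $1, \ldots, K$, and $d = K-1$.  A forecast is the vector of
values of a cumulative distribution function (CDF) with positive probabilities,
so that $\cX = \{ u : 0 < u_1 < \cdots < u_d < 1 \}$.  With
$\chi(y) = (\one\{y \leq 1\}, \ldots, \one\{y \leq d\})$, the score is
\[
\myS(u,y) = - \phi(u) - \nabla \phi(u) \cdot (\chi(y) - u) + b(y),
\]
where $\phi$ is smooth and has positive definite Hessian $G$ on $\cX$.
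\end{assumption}

This is the usual representation of a strictly proper scoring rule
\citep{Gneiting2007}.  We write $H = G^{-1}$ and $p_k = u_k - u_{k-1}$, where
$u_0 = 0$ and $u_K = 1$.  The choices $\phi = \sum p_k \log p_k$,
$\phi = \sum p_k^2$, and $\phi = \sum u_k^2$ give the logarithmic score, the
quadratic score, and the ranked probability score, which is the discrete CRPS.

A \emph{data set} is a finite list $(i_1,y_1), \ldots, (i_m,y_m)$ of design
points and outcomes, in which every design point occurs.  A \emph{penalty} is a
lower semicontinuous function $P \colon \cX^n \to [0,\infty]$ that is finite
somewhere.  Given a tuning constant $\lambda > 0$, a \emph{fit} is a global
minimizer of
\begin{equation}  \label{eq:objective}
L(x) + \lambda P(x), \quad \text{where} \quad L(x) = \sum_{j=1}^m \myS(x_{i_j},y_j).
\end{equation}
Estimation within a \emph{model}, that is, a relatively closed set
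$M \subseteq \cX^n$, is the case in which $P$ is zero on $M$ and infinite
elsewhere.  Penalized linear models, shape-constrained regression, optimal
trees, and closures of neural network classes are all of this form.

A \emph{field} is a locally Lipschitz map $X \colon \cX^n \to \real^{nd}$.  We
write $L'(x;a)$ for the one-sided derivative of $L$ at $x$ in direction $a$.

\begin{definition}  \label{def:enforce}
A configuration $x$ satisfies the \emph{calibration equation} for $X$ if
\begin{equation}  \label{eq:equation}
L'(x;X(x)) \geq 0 \quad \text{and} \quad L'(x;-X(x)) \geq 0.
\end{equation}
The penalty $P$ \emph{enforces} $X$ if, for every data set and every
$\lambda > 0$ for which a fit exists, at least one fit satisfies
\eqref{eq:equation}.
\end{definition}

Calibration concerns forecasts and outcomes only, so we mostly use fields of
the form $X(x) = (v(x_1), \ldots, v(x_n))$, which we identify with $v$.  Under
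Assumption \ref{as:point} we call such a function a \emph{weight} and denote it
by $w$.  If $V$ is continuous in its first argument, \eqref{eq:equation} reads
\begin{equation}  \label{eq:point}
\sum_{j=1}^m w(x_{i_j}) \, V(x_{i_j},y_j) = 0.
\end{equation}
In general, each value of $V$ in \eqref{eq:point} may be chosen between its
left and right limits.  The weight $w = 1$ gives the \emph{unconditional
$\myT$-calibration} of \citet{GR2023}, applied to the empirical distribution of
fitted values and outcomes.  All weights together give \emph{conditional
$\myT$-calibration}: each fitted value is a value of $\myT$ for the outcomes
that share it.  For interval-valued functionals, such as quantiles, any point
of the interval is admitted.

Under Assumption \ref{as:dist} we have
$\nabla \myS(u,y) = G(u)(u - \chi(y))$.  Hence, for $w \colon \cX \to \real^d$,
the equation for the field $v = Hw$ is
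\begin{equation}  \label{eq:dist}
\sum_{j=1}^m w(x_{i_j}) \cdot (x_{i_j} - \chi(y_j)) = 0.
\end{equation}
All these equations together give \emph{auto-calibration}: each fitted CDF is
the empirical CDF of the outcomes that share it.  We use \emph{full
calibration} for conditional $\myT$-calibration or auto-calibration, according
to the setting.  To enforce a notion of calibration is to enforce each of its
equations.

\subsection{Enforced equations are symmetries}  \label{sec:noether}

A vector $\zeta$ is a \emph{proximal subgradient} of $P$ at $x$ if
$P(x) < \infty$ and, for some $\sigma > 0$ and all $z$ near $x$,
\begin{equation}  \label{eq:proximal}
P(z) \geq P(x) + \zeta \cdot (z-x) - \sigma |z-x|^2.
\end{equation}
Every proximal subgradient can be detected by data.  The proof is in Appendix
\ref{app:data}.

\begin{lemma}  \label{le:data}
Let the score be regular, and let $\zeta$ be a proximal subgradient of $P$ at
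$x$.  There are data sets with total scores $L_k$ such that, with
$\lambda = k$, fits exist for all large $k$.  Any such fits $x^k$ converge to
$x$, and $k^{-1} L_k'(x^k;a^k) \to - \zeta \cdot a$ whenever $a^k \to a$.
\end{lemma}

The next result matches guarantees with symmetries, much as Noether's theorem
does for conservation laws.

\begin{theorem}  \label{th:symmetry}
For a regular score, a penalty $P$, and a field $X$, the following are
equivalent.
\begin{enumerate}
\item $P$ enforces $X$.
\item $\zeta \cdot X(x) = 0$ whenever $\zeta$ is a proximal subgradient of $P$
  at $x$.
\item $P$ is constant along every integral curve of $X$ in $\cX^n$.
\item Every fit, for every data set and every $\lambda > 0$, satisfies
  \eqref{eq:equation}.
\end{enumerate}
The enforced fields form a linear space.  If $X$ and $\tilde X$ are smooth and
enforced, then so is their Lie bracket
$[X,\tilde X] = (D \tilde X) X - (DX) \tilde X$.
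\end{theorem}

\begin{proof}
To obtain (b) from (a), choose fits in Lemma \ref{le:data} that satisfy
\eqref{eq:equation}, and let $a^k = \pm X(x^k)$.

Suppose that (b) holds, and let $\gamma \colon [0,T] \to \cX^n$ be an integral
curve with $P(\gamma(0)) < \infty$.  Choose $r > 0$ such that the closed
$r$-neighborhood $U$ of the curve lies in $\cX^n$, and let $\Lambda$ be a
Lipschitz constant of $X$ on $U$.  For $R > 0$ put
\[
f(t) = \min_{z \in U} \left( P(z) + R e^{-2 \Lambda t} |z - \gamma(t)|^2 \right).
\]
The function $f$ is continuous, and $f(0) \leq P(\gamma(0))$.  If
$f(t) < R e^{-2 \Lambda T} r^2$, a minimizer $z$ is interior to $U$.  Then
$2 R e^{-2 \Lambda t} (\gamma(t) - z)$ is a proximal subgradient at $z$, and so
$(\gamma(t) - z) \cdot X(z) = 0$.  Keeping $z$ fixed, we bound the upper right
derivative of $f$ at $t$ by
\[
2 R e^{-2 \Lambda t} \left( (\gamma(t) - z) \cdot (X(\gamma(t)) - X(z))
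  - \Lambda |\gamma(t) - z|^2 \right) \leq 0.
\]
Hence $f(T) \leq P(\gamma(0))$ for all large $R$.  As $R \to \infty$, the
minimizers at time $T$ tend to $\gamma(T)$, and lower semicontinuity gives
$P(\gamma(T)) \leq P(\gamma(0))$.  The same argument for $-X$ yields (c).

If (c) holds and $x$ is a fit, then $x$ minimizes $L$ along the integral curve
through $x$.  As $L$ is locally Lipschitz and has directional derivatives, (d)
follows.  Clearly, (d) implies (a).

Linearity is evident from (b).  For the bracket, let $\Psi_t$ be the local flow
of $X$, and let $\zeta$ be a proximal subgradient at $x$.  For small $|t|$, the
map $\Psi_t$ is a smooth diffeomorphism near $x$ that preserves $P$.  Thus
$(D \Psi_t(x)^{-1})^\top \zeta$ is a proximal subgradient at $\Psi_t(x)$, and
(b) gives $\zeta \cdot D \Psi_t(x)^{-1} \tilde X(\Psi_t(x)) = 0$.  The
derivative at $t = 0$ is $\zeta \cdot [X,\tilde X](x)$, which proves (b) for
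the bracket.
\end{proof}

Condition (c) does not involve the score.  Thus a model enforces the same
weights whether it is used for mean, quantile, or expectile regression.  For
$w = 1$, the implication from (c) to (d) is the observation in Section 3.3 of
\citet{GR2023}.

\begin{corollary}  \label{co:full}
For a regular score, $P$ enforces full calibration if, and only if, $P(x)$
depends only on the ties among $x_1, \ldots, x_n$ and, when $d = 1$, on their
order.
\end{corollary}

\begin{proof}
Flows on $\cX$ are injective, and increasing when $d = 1$, so the condition is
sufficient.  Conversely, consider the configurations with given ties and, when
$d = 1$, given order.  Smooth fields with small supports move the distinct
values independently, so $P$ is locally constant on this set.  The set is
connected.  Indeed, it is convex for $d = 1$.  For $d \geq 2$ it is an open
convex subset of a linear space, less finitely many subspaces of codimension at
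least two.
\end{proof}

For $d \geq 2$, enforcing auto-calibration therefore amounts to
\emph{binning}: a partition of the design is selected by penalized score, and
empirical distributions are reported on its cells.

\begin{remark}  \label{re:boundary}
Under Assumption \ref{as:dist}, suppose that zero probabilities are admitted
and that $\myS(\cdot,y)$ extends continuously to the closure of $\cX$, with
values in $(-\infty,\infty]$.  The data sets in Appendix \ref{app:data} then
still have all their fits in $\cX^n$.  Hence an equation that is guaranteed for
the extended problem is enforced by the restriction of $P$ to $\cX^n$, and the
implications in Section \ref{sec:distributions} apply to every fit with
positive probabilities.
\end{remark}

\section{Hierarchies of in-sample calibration}  \label{sec:hierarchies}

\subsection{Point forecasts}  \label{sec:point}

It is natural to expect a long ladder between unconditional and conditional
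calibration, with rungs given by the weights $1, u, u^2, u^3, \ldots$  The
first two correspond to the calibration intercept and slope of
\citet{VanCalster2016}.  For optimum score estimators, the ladder ends at the
third.

\begin{theorem}  \label{th:three}
Let Assumption \ref{as:point} hold, and let $P$ enforce unconditional
calibration.  Then the set $\cW$ of enforced weights is one of the following,
where $a \neq 0$ and $\omega > 0$ are constants:
\begin{enumerate}
\item $\spn \{ 1 \}$;
\item $\spn \{ 1, u \}$ or $\spn \{ 1, e^{au} \}$;
\item $\spn \{ 1, u, u^2 \}$, $\spn \{ 1, e^{au}, e^{-au} \}$, or
  $\spn \{ 1, \cos au, \sin au \}$;
\item all locally Lipschitz functions with period $\omega$;
\item all locally Lipschitz functions, so that $P$ enforces conditional
  calibration.
\end{enumerate}
If $n \geq 4$, each of these sets arises from a model.
\end{theorem}

We use the theorem of \citet{Schwartz1947} on spectral synthesis.  Let
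$C(\real)$ be the space of continuous complex functions with the topology of
locally uniform convergence.  Then every closed, translation invariant subspace
of $C(\real)$ is the closed span of the functions $u^k e^{\theta u}$ that it
contains, where $k \geq 0$ is an integer and $\theta \in \mathbb{C}$.

\begin{proof}
Let $\cH$ consist of all $w \in C(\real)$ such that
$\sum_i \zeta_i w(x_i) = 0$ whenever $\zeta$ is a proximal subgradient of $P$
at $x$.  This is a closed subspace that is stable under complex conjugation.
By Theorem \ref{th:symmetry}, its real, locally Lipschitz members form $\cW$,
and its smooth members are closed under $[v,w] = v w' - w v'$.  Since
$1 \in \cW$, the penalty is invariant under a common shift of all entries, and
so $\cH$ is translation invariant.  In particular, if
$u^k e^{\theta u} \in \cH$, then $u^j e^{\theta u} \in \cH$ for $j \leq k$.

If $\cH = C(\real)$, we are in case (e).  Otherwise, $\cH$ is annihilated by a
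nonzero signed measure $\sum_j c_j \delta_{t_j}$ with finite support.  The set
$\Theta = \{ \theta : e^{\theta u} \in \cH \}$ consists of zeros of the entire
function $\theta \mapsto \sum_j c_j e^{\theta t_j}$.  Therefore, $\Theta$ has
no accumulation point.  Its real parts are bounded, because a single term of
the sum dominates when $|\operatorname{Re} \theta|$ is large.  As zeros have
finite order, for each $\theta$ only finitely many of the functions
$u^k e^{\theta u}$ lie in $\cH$.  Moreover,
$[e^{\theta u}, e^{\eta u}] = (\eta - \theta) e^{(\theta + \eta) u}$ shows that
\begin{equation}  \label{eq:sum}
\theta + \eta \in \Theta \quad \text{for all distinct} \quad \theta, \eta \in \Theta.
\end{equation}

Suppose first that $u \in \cH$.  Since
$[u, u^k e^{\theta u}] = ((k-1) u^k + \theta u^{k+1}) e^{\theta u}$, a nonzero
$\theta \in \Theta$ would occur with every power of $u$.  Hence
$\Theta = \{ 0 \}$, and $\cH$ consists of the polynomials of degree at most
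some $k \geq 1$.  From $[u^{k-1}, u^k] = u^{2k-2}$ we get $k \leq 2$.

Now suppose that $u \notin \cH$.  We claim that no function $u e^{\theta u}$
with $\theta \neq 0$ lies in $\cH$.  Otherwise,
$[e^{\theta u}, u e^{\theta u}] = e^{2 \theta u}$ and \eqref{eq:sum} put all
positive integer multiples of $\theta$ in $\Theta$.  Then $\theta$ is
imaginary, so $-\theta \in \Theta$, and
$[e^{-\theta u}, u e^{\theta u}] = 1 + 2 \theta u$ gives a contradiction.  Thus
$\cH$ is the closed span of the exponentials with exponents in $\Theta$.

Every $\theta \in \Theta$ is real or imaginary.  Otherwise, \eqref{eq:sum}
gives $2 \operatorname{Re} \theta \in \Theta$, and then
$\theta + 2k \operatorname{Re} \theta \in \Theta$ for all $k \geq 1$, contrary
to the bound on real parts.  By \eqref{eq:sum} again, all of $\Theta$ lies on
one of the two axes.

If $\Theta$ is real, it has at most one positive element, since
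$0 < \theta < \eta$ would yield all $\eta + k \theta$.  Likewise, it has at
most one negative element.  If both exist, their sum lies strictly between them
and must vanish.  So $\Theta$ is $\{0\}$, $\{0,a\}$, or $\{0,\pm a\}$.

If $\Theta \neq \{0\}$ is imaginary, let $a > 0$ be minimal with
$\mathrm{i} a \in \Theta$.  Suppose that $\mathrm{i} a' \in \Theta$ for some
$a' > a$.  Adding $-\mathrm{i} a$ repeatedly, we find from minimality that $a'$
is a multiple of $a$ and that $2 \mathrm{i} a \in \Theta$.  Hence $\Theta$ is
$\{ 0, \pm \mathrm{i} a \}$ or $\mathrm{i} a \mathbb{Z}$.  The former is the
trigonometric space in (c), and the latter gives (d) with $\omega = 2 \pi / a$.

Appendix \ref{app:models} provides a model for each case.
\end{proof}

The quadratic case arises from the fractional linear regression
$x_i = (\alpha + \beta z_i)/(\gamma + \delta z_i)$ on a covariate $z_i$.  No
model, however many parameters it has, can add the weight $u^3$ and stop there.
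In fact, unconditional calibration together with the single weight $u^3$, or
with a single hinge function $\max(u,0)$, already forces conditional
calibration.

\begin{example}[coefficient of determination]  \label{ex:R2}
In linear least squares regression with an intercept, $\operatorname{R}^2$
equals the fraction of variance explained, but the two differ in other models
\citep{Kvalseth1985}.  Consider a maximum likelihood method for binary outcomes
that has the balance property and fitted probabilities $p_j \in (0,1)$.  The
total sum of squares is the sum of the explained and residual parts exactly
when $\sum_j p_j (p_j - y_j) = 0$.  On the logit scale this is the weight
$(1+e^{-u})^{-1}$, which occurs in case (e) only.  Hence the method obeys the
classical identity on every data set if, and only if, it enforces conditional
calibration.
\end{example}

Brackets also constrain calibration on overlapping groups, as studied by
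\citet{Hebert2018}.

\begin{corollary}  \label{co:groups}
Let Assumption \ref{as:point} hold, and let $P$ enforce the equations with
weights $1$ and $u$ within each of the groups
$A_1, \ldots, A_r \subseteq \{ 1, \ldots, n \}$.  Then $P$ enforces
unconditional calibration within every intersection of these groups, and each
intersection has an unpenalized intercept of its own.
\end{corollary}

\begin{proof}
The fields with entries $\one\{i \in A\}$ and $\one\{i \in A_k\} \, x_i$ have
the bracket $\one\{i \in A \cap A_k\}$.  Apply Theorem \ref{th:symmetry} and
induction.
\end{proof}

\subsection{Predictive distributions}  \label{sec:distributions}

We now work under Assumption \ref{as:dist} with $K \geq 3$.  For
$a \in \real^d$, conditional calibration of the linear functional $a \cdot u$
consists of the equations \eqref{eq:dist} with $w(u) = f(a \cdot u) \, a$,
where $f$ is smooth.  The associated fields are
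\begin{equation}  \label{eq:fields}
v(u) = f(a \cdot u) \, H(u) \, a.
\end{equation}
\emph{Threshold calibration} requires this for $u_1, \ldots, u_d$, and
\emph{class-wise calibration} for the linear parts of $p_1, \ldots, p_K$.
\emph{Marginal calibration} requires \eqref{eq:dist} for constant $w$.
\emph{Probabilistic calibration} means that the randomized probability integral
transform, which is uniform on $[u_{y-1},u_y]$ given the forecast $u$ and the
outcome $y$, is standard uniform under the empirical distribution.

For individual forecasts, auto-calibration follows neither from class-wise
calibration \citep{Vaicenavicius2019}, nor from threshold calibration, nor from
probabilistic and marginal calibration combined \citep[Examples 2.14(b) and
2.4(b)]{GR2023}.

\begin{definition}
The score \emph{splits} if $\phi(u) = \phi_1(u_A) + \phi_2(u_{A^c})$ for some
nonempty proper subset $A$ of $\{ 1, \ldots, d \}$.
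\end{definition}

Since $\cX$ is convex, this holds exactly when $G$, and hence $H$, is block
diagonal with respect to $A$ throughout $\cX$.  The ranked probability score
splits.  The logarithmic and quadratic scores do not, because
$G_{k,k+1} \neq 0$ for all $k < d$.

\begin{theorem}  \label{th:collapse}
Let Assumption \ref{as:dist} hold with $K \geq 3$.
\begin{enumerate}
\item Every penalty that enforces class-wise calibration enforces
  auto-calibration.
\item If $\phi$ is real analytic and the score does not split, every penalty
  that enforces threshold calibration enforces auto-calibration.  If the score
  splits and $n \geq 4$, some model enforces threshold calibration but not
  auto-calibration.
\item Under the logarithmic score, every penalty that enforces probabilistic
  and marginal calibration enforces auto-calibration.
\end{enumerate}
\end{theorem}

The idea is that a fit can meet the weaker requirements without being
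auto-calibrated only if distinct forecasts are tied in some feature.  The
symmetries break all such ties.

Given a family of smooth fields on $\cX$, the \emph{orbit} of a configuration
$x$ is the set of configurations that can be reached from $x$ by following
finitely many of the fields, forward or backward, within $\cX^n$.  Let
\[
E(x) = \{ z \in \real^{nd} : z_i = z_j \text{ whenever } x_i = x_j \}.
\]
As flows are injective, this linear space is the same at all points of an
orbit.

\begin{lemma}  \label{le:orbit}
Let $P$ enforce a family of smooth fields on $\cX$.  If every orbit contains a
configuration $z$ at which the fields span $E(z)$, then $P$ enforces
auto-calibration.
\end{lemma}

\begin{proof}
Let $x$ be a fit, and take such a $z$ in its orbit.  Compose the flows of
fields that form a basis of $E(z)$ at $z$.  By the inverse function theorem,
the orbit contains a neighborhood of $z$ in $E(z) = E(x)$.  The flows that lead
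from $z$ to $x$ are local diffeomorphisms of this space, so the orbit contains
a neighborhood of $x$ in $E(x)$ as well.  By Theorem \ref{th:symmetry}, $P$ is
constant there.  Thus the derivative of $L$ at $x$ vanishes on $E(x)$, which is
auto-calibration.
\end{proof}

Call $a_1, \ldots, a_r \in \real^d$ \emph{linked} if they span $\real^d$ and,
for every nonempty proper subset $A$ of $\{ 1, \ldots, r \}$, the set
\[
\cX_A = \{ u \in \cX : a_k \cdot H(u) \, a_l \neq 0
  \text{ for some } k \in A \text{ and } l \notin A \}
\]
is dense in $\cX$.

\begin{lemma}  \label{le:linked}
If $P$ enforces conditional calibration for each member of a linked family,
then it enforces auto-calibration.
\end{lemma}

\begin{proof}
Fix an orbit of the fields \eqref{eq:fields} with
$a \in \{ a_1, \ldots, a_r \}$.  Choose $z$ in it so as to minimize the number
of triples $(k,i,j)$ with $a_k \cdot z_i = a_k \cdot z_j$.  No new ties of this
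kind arise in a small neighborhood $U$ of $z$.  By minimality, all points of
the orbit in $U$ have the same ties as $z$.

Fix $i$ and $j$ with $z_i \neq z_j$, and let
$A = \{ k : a_k \cdot z_i = a_k \cdot z_j \}$.  As the $a_k$ span $\real^d$,
this is a proper subset.  Suppose that it is nonempty.  The vectors
$H(z_i) a_k$ span $\real^d$, so short flows with $f = 1$ move $z_i$ to any
nearby point.  We may therefore assume, without leaving $U$, that
$z_i \in \cX_A$.  Choose $k \in A$ and $l \notin A$ with
$a_k \cdot H(z_i) a_l \neq 0$, and choose $f$ with $f(a_l \cdot z_i) = 1$ and
$f(a_l \cdot z_j) = 0$.  Along the field \eqref{eq:fields} with $a = a_l$, the
difference $a_k \cdot z_i - a_k \cdot z_j$ has the initial derivative
$a_k \cdot H(z_i) a_l \neq 0$.  This breaks a tie within $U$, a contradiction.

Hence each $a_k$ separates all distinct entries of $z$.  The values of $f$ at
these entries can be prescribed freely, and so the fields span $E(z)$.  Lemma
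\ref{le:orbit} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:collapse}]
For part (a), let $a_1, \ldots, a_K$ be the gradients of $p_1, \ldots, p_K$.
They span $\real^d$ and sum to zero, while
$a_A = \sum_{k \in A} a_k \neq 0$ for every nonempty proper subset $A$.
Therefore,
\[
\sum_{k \in A} \sum_{l \notin A} a_k \cdot H(u) \, a_l = - a_A \cdot H(u) \, a_A < 0
\]
for all $u$.  The family is linked, and Lemma \ref{le:linked} applies.

For part (b), take the coordinate vectors.  If the score does not split, then
for every nonempty proper $A$ some entry $H_{kl}$ with $k \in A$ and
$l \notin A$ is not identically zero.  Being analytic, it is nonzero on a dense
set, and Lemma \ref{le:linked} applies again.

Now suppose that the score splits along $A$.  Distribute the design points over
the four cells of a $2 \times 2$ table, leaving no cell empty.  Let $M$ consist
of the configurations whose coordinates in $A$ depend on the row only and whose
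other coordinates depend on the column only.  The first order conditions show
that any fit consists of the row averages of $\chi(y)_A$ and the column
averages of $\chi(y)_{A^c}$.  Hence $M$ enforces threshold calibration.
Conversely, these averages form a fit whenever they lie in $\cX^n$, because
both parts of the score are proper.  Take a rational configuration in $M$ with
four distinct cell values $x_{rc}$.  Choose data with equal cell counts and
with cell averages of $\chi(y)$ equal to $x_{rc} + (-1)^{r+c} \eta$, where
$\eta \neq 0$ is small and rational.  The unique fit is $x$, and it is not
auto-calibrated.

For part (c), consider the tilt that makes $p_y$ proportional to
$p_y \exp(s \one\{y \leq k\})$.  The derivative of $-\log p_y$ at $s = 0$ is
$u_k - \one\{y \leq k\}$.  Thus marginal calibration consists of the equations
for these flows.  Their compositions are the maps
\begin{equation}  \label{eq:tilt}
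p_y \mapsto \frac{t_y p_y}{t_1 p_1 + \cdots + t_K p_K}, \qquad t \in (0,\infty)^K.
\end{equation}
Next, let $h$ be smooth with $h(0) = h(1) = 0$, and let
$v_h(u) = (h(u_1), \ldots, h(u_d))$.  The derivative of $\log p_y$ along $v_h$
is $(h(u_y) - h(u_{y-1}))/p_y$, which is the average of $h'$ over
$[u_{y-1},u_y]$.  Since $h'$ integrates to zero, probabilistic calibration
implies the equation for $v_h$.

Let $p$ and $p'$ be positive probability vectors.  Suppose that, after every
tilt \eqref{eq:tilt}, the CDF of $p$ at $k$ equals the CDF of $p'$ at $l$,
where $k \leq l \leq d$.  If $k < l$, letting $t_l \to \infty$ sends these
values to $0$ and $1$.  So $k = l$, and
\[
\sum_{y \leq k} t_y p_y \sum_{y' > k} t_{y'} p'_{y'}
= \sum_{y \leq k} t_y p'_y \sum_{y' > k} t_{y'} p_{y'}
\quad \text{for all} \quad t.
\]
Comparing coefficients gives $p_y / p'_y = p_{y'} / p'_{y'}$ for
$y \leq k < y'$, whence $p = p'$.  Any other coincidence is thus confined to
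the zero set of a nonzero polynomial in $t$.  It follows that every
configuration has a tilt $z$ in which all CDF values of all distinct entries
differ.  At $z$ the fields $v_h$ span $E(z)$, and Lemma \ref{le:orbit}
completes the proof.
\end{proof}

\section{The price of in-sample calibration}  \label{sec:price}

We now observe independent outcomes $Y_1, \ldots, Y_n$, one at each design
point, and let $n$ grow.  The true values
$\mu = (\mu_1, \ldots, \mu_n) \in \cX^n$ are the values of $\myT$, or the CDFs,
of the outcomes.  All these objects may depend on $n$, but the constants, sets,
and functions in the following assumption do not.

\begin{assumption}  \label{as:price}
There are a closed cube $I \subset \cX$ and a constant $c_0 > 0$ such that, for
large $n$, every cube $J \subseteq I$ with side at least $n^{-1/(d+1)}$
contains at least $c_0 n \operatorname{vol}(J)$ of the $\mu_i$.  Moreover, one
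of the following holds.
\begin{enumerate}[label=(\roman*)]
\item Assumption \ref{as:point} holds with real outcomes and
  $V(u,y) = V_0(u-y)$, where $V_0$ is Lipschitz.  The $Y_i$ with $\mu_i \in I$
  have densities bounded below by a common positive continuous function.
\item Assumption \ref{as:dist} holds, $\myS$ is bounded below, and the $\mu_i$
  lie in a compact subset of $\cX$.
\end{enumerate}
\end{assumption}

The first condition holds for regular grids, and almost surely for samples from
a density that is bounded below on $I$.  Case (i) covers the mean, expectiles,
and Huber functionals, but not quantiles.

\begin{theorem}  \label{th:price}
Under Assumption \ref{as:price} there is a constant $c > 0$ with the following
property.  Let $P_n$ be any penalties that enforce full calibration, and let
$\lambda_n > 0$.  Both may depend on the true distributions.  Let $\hat x$ be a
measurable estimator at which the objective \eqref{eq:objective} is within
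$\eta_n = o(n^{d/(d+2)})$ of its infimum.  Then
\[
\prob \left( \frac{1}{n} \sum_{i=1}^n |\hat x_i - \mu_i|^2 \geq c \, n^{-2/(d+2)} \right)
\longrightarrow 1.
\]
\end{theorem}

For isotonic least squares regression, the order $n^{-2/3}$ at strictly
increasing truths is known \citep{Zhang2002, Chatterjee2014}.  The theorem
shows that no other fully calibrated score minimizer does better.  Minimax
arguments, such as those of \citet{Collina2026} for calibration error, cannot
give this conclusion, because the penalty may be chosen with knowledge of
$\mu$.

The proof couples two samples with the same law whose local averages differ.
By Corollary \ref{co:full}, small local displacements of the fitted values
leave the penalty unchanged.  A minimizer must therefore follow the local
averages, and it cannot be close to $\mu$ for both samples.

\begin{proof}
Let $q = \lceil n^{1/(d+2)} \rceil$ and $N = q^d$.  The constants
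$c_1, c_2, c_3 > 0$ and $C < \infty$ depend only on the objects in Assumption
\ref{as:price}, and $C$ may change from line to line.

\emph{Step 1: Reduction.}
In case (i), let $\cX_0 = \real$.  In case (ii), choose a compact convex set
$\cX_1 \subset \cX$ that contains $I$ and a fixed neighborhood of the compact
set holding the $\mu_i$.  Let $\cX_0 \subset \cX$ be a compact convex
neighborhood of $\cX_1$.  Write $\Phi$ for the objective.  It suffices to find
$\delta > 0$ such that, for every estimator $x$ with values in $\cX_0^n$, the
event
\begin{equation}  \label{eq:event}
\mathcal{E} = \{ \, |x - \mu|^2 \leq \delta^2 N
  \ \text{ and } \ \Phi(x) \leq \inf \Phi + \delta^2 N \, \}
\end{equation}
has probability tending to zero.  This is clear in case (i).  In case (ii), at
most $C |\hat x - \mu|^2$ entries of $\hat x$ lie outside $\cX_1$.  Move them
into $\cX_0$, keeping the pattern of ties and, if $d = 1$, the order.  The
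penalty is unchanged by Corollary \ref{co:full}.  Each moved entry adds at most
$C$ to the total score and to the squared error.  Hence
$|\hat x - \mu|^2 \leq c N$ implies \eqref{eq:event} for the modified
estimator, if $c$ is small and $n$ is large.

There are outcome distributions $\Pi_0$ and $\Pi_1$ and a number
$\varepsilon \in (0,1)$ such that the law of $Y_i$ dominates
$\varepsilon (\Pi_0 + \Pi_1)/2$ whenever $\mu_i \in I$.  We choose them, along
with a unit vector $e$, such that for all $y_0$ and $y_1$ in their respective
supports the difference $D = \myS(\cdot,y_1) - \myS(\cdot,y_0)$ satisfies
\begin{equation}  \label{eq:D}
|\nabla D| \leq C \ \text{ on } \cX_0 \qquad \text{and} \qquad
e \cdot \nabla D \leq - c_1 \ \text{ on } I.
\end{equation}
In case (i), take $e = 1$ and uniform distributions on unit intervals far to
the left and far to the right of $I$.  In case (ii), take point masses at two
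distinct outcomes.  Then $\nabla D = G \, (\chi(y_0) - \chi(y_1)) \neq 0$, and
\eqref{eq:D} holds after shrinking $I$.

\emph{Step 2: Coupling.}
Divide $I$ into $N$ equal cubes $I_b$, and let $I_b^0$ be the concentric cube
with half the side.  Mark each index with $\mu_i \in I$ independently with
probability $\varepsilon$.  We can generate the sample such that, given the
marks, the outcomes are independent and the marked ones have law
$(\Pi_0 + \Pi_1)/2$.  Each $I_b^0$ contains at least a constant times $q^2$ of
the $\mu_i$.  By Hoeffding's inequality, with probability tending to one every
$I_b^0$ contains the $\mu_i$ of at least $k = \lfloor c_2 q^2 \rfloor$ marked
indices, for a suitable $c_2$.  Let $J_b$ consist of the first $k$ of them.  If
some cube has too few, put $Y' = Y$; this event is negligible.

For $i \in J_b$ draw $Y_i^0 \sim \Pi_0$ and $Y_i^1 \sim \Pi_1$.  Put $J_b$ in
uniformly random order, and draw $B_b$ and $B_b'$ from the binomial
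distribution with parameters $k$ and $1/2$.  All draws are independent.  Give
the label 1 to the first $B_b$ indices of $J_b$ and the label 0 to the others,
and let $Y_i$ be $Y_i^1$ or $Y_i^0$ according to the label.  Define $Y_i'$ in
the same way from $B_b'$, and put $Y_i' = Y_i$ for all remaining indices.

Both samples have the correct law.  Given everything except the binomial
counts, they are independent and identically distributed.  Let $\Phi'$, $x'$,
and $\mathcal{E}'$ refer to the second sample.  By Jensen's inequality,
\begin{equation}  \label{eq:jensen}
\prob(\mathcal{E})^2 \leq \prob(\mathcal{E} \cap \mathcal{E}').
\end{equation}

Let $\Delta_b = B_b' - B_b$, let $s_b$ be its sign, and let
$A_b \subseteq J_b$ be the set of the $|\Delta_b|$ indices whose labels differ.
With $D_i = \myS(\cdot,Y_i^1) - \myS(\cdot,Y_i^0)$, we have $\Phi' = \Phi + W$,
where
\[
W(z) = \sum_b s_b \sum_{i \in A_b} D_i(z_i).
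\]
The variables $\Delta_b / \sqrt{k}$ are independent, with second moment $1/2$,
bounded fourth moment, and first absolute moment bounded away from zero.  By
the inequalities of Chebyshev and Hoeffding, with probability tending to one,
\begin{equation}  \label{eq:good}
\sum_b |\Delta_b| \geq c_3 q N, \qquad \sum_b \Delta_b^2 \leq k N, \qquad
\frac{k}{4} \leq B_b, B_b' \leq \frac{3k}{4} \ \text{ for all } b.
\end{equation}

\emph{Step 3: Consequences of symmetry.}
Let $\psi_b$ take values in $[0,1]$, equal one on $I_b^0$, vanish outside the
interior of $I_b$, and have Lipschitz constant at most $Cq$.  For $\kappa > 0$
put
\[
a(u) = \frac{\kappa}{q} \sum_b s_b \psi_b(u) \, e
\quad \text{and} \quad g_\pm(u) = u \pm a(u).
\]
If $\kappa$ is small, $a$ has Lipschitz constant at most $1/2$.  Then $g_\pm$
is injective, is increasing if $d = 1$, and maps $I$ into $I$.  Applied
entrywise, it preserves $P_n$ by Corollary \ref{co:full}.  The gradient of
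$\myS(\cdot,y)$ is Lipschitz on $\cX_0$, uniformly in $y$, and $n/q^2 \leq N$.
Hence
\[
\Phi(g_+ x) + \Phi(g_- x) \leq 2 \Phi(x) + C \kappa^2 N.
\]
On $\mathcal{E}$ we have $\Phi(g_- x) \geq \Phi(x) - \delta^2 N$, and so
$\Phi(g_+ x) \leq \Phi(x) + (C \kappa^2 + \delta^2) N$.  The analogous bound
holds for $\Phi'(g_- x')$ on $\mathcal{E}'$.  On
$\mathcal{E} \cap \mathcal{E}'$ it follows that
\begin{align*}
\Phi'(x') - \delta^2 N & \leq \Phi'(g_+ x)
  \leq \Phi(x) + (C \kappa^2 + \delta^2) N + W(g_+ x), \\
\Phi(x) - \delta^2 N & \leq \Phi(g_- x')
  \leq \Phi'(x') + (C \kappa^2 + \delta^2) N - W(g_- x').
\end{align*}
Adding the two lines, we obtain
\begin{equation}  \label{eq:upper}
W(g_- x') - W(g_+ x) \leq (2 C \kappa^2 + 4 \delta^2) N.
\end{equation}

\emph{Step 4: Comparison with the true values.}
For $i \in A_b$ we have $g_\pm(\mu_i) = \mu_i \pm s_b \kappa e / q$.  Thus
\eqref{eq:D} and \eqref{eq:good} give
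\begin{equation}  \label{eq:lower}
W(g_- \mu) - W(g_+ \mu) \geq \frac{2 c_1 \kappa}{q} \sum_b |\Delta_b|
  \geq 2 c_1 c_3 \kappa N.
\end{equation}
Furthermore, $|W(g_+ x) - W(g_+ \mu)| \leq C Z$, where
$Z = \sum_b \sum_{i \in A_b} |x_i - \mu_i|$.

Condition on the marks, the first sample, its labels, and all binomial counts.
This fixes $x$.  The sets $A_b$ remain independent, and $A_b$ is a uniformly
random subset of size $|\Delta_b|$ of the indices in $J_b$ with label 0 (if
$\Delta_b > 0$) or label 1 (if $\Delta_b < 0$).  Under \eqref{eq:good}, an
index $i \in J_b$ is included with probability
$\rho_i \leq 4 |\Delta_b| / k$, so that $\sum_i \rho_i^2 \leq 16 N$.  On
$\mathcal{E}$, the Cauchy--Schwarz inequality bounds the conditional mean of
$Z$ by $4 \delta N$.  The inclusion indicators are nonpositively correlated, so
the conditional variance is at most $|x - \mu|^2 \leq \delta^2 N$.  Hence
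$Z \leq 5 \delta N$, except with conditional probability at most $1/N$.  By
symmetry, the same reasoning applies to $W(g_- x') - W(g_- \mu)$.

Outside an event of vanishing probability, $\mathcal{E} \cap \mathcal{E}'$
therefore implies, by \eqref{eq:upper} and \eqref{eq:lower}, that
\[
2 c_1 c_3 \kappa \leq 2 C \kappa^2 + 4 \delta^2 + C \delta.
\]
This is false if first $\kappa$ and then $\delta$ is chosen small enough.  So
$\prob(\mathcal{E} \cap \mathcal{E}') \to 0$, and \eqref{eq:jensen} completes
the proof.
\end{proof}

By Section \ref{sec:hierarchies}, seemingly modest guarantees carry the same
price.

\begin{corollary}  \label{co:price}
Let Assumption \ref{as:price} hold, and let $\hat x$ nearly minimize the
objective as in Theorem \ref{th:price}.
\begin{enumerate}
\item In case (i), the lower bound $c \, n^{-2/3}$ holds if the $P_n$ enforce
  four fixed, linearly independent weights, one of which is constant.  Here $c$
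  may depend on the weights.
\item In case (ii) with $K \geq 3$, the lower bound $c \, n^{-2/(K+1)}$ holds
  if the $P_n$ enforce class-wise calibration.  It also holds if they enforce
  threshold calibration under the logarithmic or quadratic score, or
  probabilistic and marginal calibration under the logarithmic score.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (b) follows from Theorem \ref{th:collapse}.  In part (a), each $P_n$ falls
under case (d) or (e) of Theorem \ref{th:three}.  In case (d), the period
$\omega_n$ is a period of a fixed nonconstant continuous function, so
$\omega_n \geq \omega_0 > 0$.  Shrink $I$ to length at most $\omega_0$, and
extend the function $a$ in Step 3 with period $\omega_n$.  For $|t| \leq 1$,
the map $u \mapsto u + t a(u)$ is strictly increasing and commutes with the
shift by $\omega_n$.  It thus preserves the pattern of coincidences modulo
$\omega_n$.  Periodic fields move distinct residue classes independently, so
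$P_n$ is locally constant in $t$ along these maps.  Hence $g_\pm$ preserves
$P_n$, and the rest of the proof is unchanged.
\end{proof}

The orders cannot be improved, and a score that splits can avoid the dependence
on $K$.

\begin{proposition}  \label{pr:sharp}
Let the $\mu_i$ be drawn independently and uniformly from a closed cube
$I \subset \cX$.  In each of the following cases there are models, depending on
$\mu$, whose fits exist with probability tending to one.
\begin{enumerate}
\item For least squares with bounded variances, and under Assumption
  \ref{as:dist}, the models enforce full calibration and have mean squared
  error $O_\prob(n^{-2/(d+2)})$.
\item For the ranked probability score and any $K$, the models enforce
  threshold calibration and have mean squared error $O_\prob(n^{-2/3})$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $x_i$ depend only on the cube $I_b$ that contains $\mu_i$.  The
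fit consists of the averages within cubes, with squared bias $O(q^{-2})$ and
average variance $O(q^d/n)$.  For (b), divide each side of $I$ into
$\lceil n^{1/3} \rceil$ equal intervals, and let each coordinate of $x_i$
depend only on the interval that contains the same coordinate of $\mu_i$.  The
score is a sum over coordinates, so any fit consists of coordinatewise bin
averages and is threshold calibrated.  Squared bias and average variance are
$O(n^{-2/3})$.  Under Assumption \ref{as:dist}, all bin counts grow as a power
of $n$.  Hoeffding's inequality then places the averages in $\cX^n$ with
probability tending to one.
\end{proof}

\section{Discussion}  \label{sec:discussion}

An individual forecast can satisfy almost any collection of calibration
equations.  An optimum score estimator that satisfies them on all data sets has
far less freedom, because its guarantees are symmetries and symmetries compose.

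For regression diagnostics, Theorem \ref{th:three} lists the weighted residual
checks that can be uninformative by construction in a model with an intercept.
For recalibration, Theorem \ref{th:price} shows that the rate of isotonic
regression is the price of exact calibration by smooth score minimization.  For
distributional regression, the choice of the score decides which guarantees are
available.  Among positive fits, a class-wise calibrated analogue of isotonic
regression must be a binning method under every regular proper score.
Threshold calibration is different under the ranked probability score, because
the thresholds do not interact.

Several restrictions matter.  We require the equations to hold exactly, on all
data sets, and for all values of the tuning constant.  Approximate calibration
can be achieved by penalties that change only mildly under post-processing
\citep{Blasiok2023}, and the trade-off between tolerance and accuracy remains
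to be determined.  Estimators that do not minimize a score are not covered.
Our distributional results concern finitely many outcomes and positive
probabilities.  Finally, Step 3 in the proof of Theorem \ref{th:price} needs a
Lipschitz gradient.  The classification in Theorem \ref{th:three} applies to
quantile regression, but we do not know whether the lower bound does.

\appendix

\section{Data sets for Lemma \ref{le:data}}  \label{app:data}

We first treat a single design point.  Fix $u \in \cX$, $\xi \in \real^d$, and
$C > 0$.  For every sufficiently small closed ball $U$ around $u$, of radius
$r$, we construct nonempty samples $(y_{kj})_j$ such that the functions
\[
\ell_k(z) = \frac{1}{k} \sum_j \left( \myS(z,y_{kj}) - \myS(u,y_{kj}) \right)
\]
have the following properties.
\begin{enumerate}[label=(\roman*)]
\item On $U$, they converge uniformly to a function $\ell$ with
  $\ell(z) \geq \xi \cdot (z-u) + C |z-u|^2$.
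\item Outside $U$, we have $\ell_k \geq C$ for all large $k$.
\item $\ell_k'(z_k;a_k) \to \xi \cdot a$ whenever $z_k \to u$ and $a_k \to a$.
\end{enumerate}

Under Assumption \ref{as:point}, choose $Q \in \{ Q^-, Q^+ \}$ and
$\beta \geq 0$ with $\beta \bar V(u,Q) = \xi$.  For a positive integer $R$, put
\[
\ell(z) = R \int_u^z \bar V(t,Q^0) \dd t + \beta \int_u^z \bar V(t,Q) \dd t.
\]
This convex function has derivative $\xi$ at $u$, and
$\ell(z) \geq \xi (z-u) + R c (z-u)^2 / 2$ on $U$.  Choose $R$ so large that
$Rc/2 \geq C$ and $\ell(u \pm r) > C$.  Take the first $kR$ terms of an
independent sequence with law $Q^0$ and the first $\lceil k \beta \rceil$ terms
of one with law $Q$.  By the strong law of large numbers, there is a
realization for which $\ell_k \to \ell$ at all rational points.  For convex
functions this implies locally uniform convergence, and also (iii), since
$\ell$ is differentiable at $u$ \citep[Theorems 10.8 and
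24.5]{Rockafellar1970}.  Property (ii) follows from convexity, because
$\ell_k(u) = 0$ and eventually $\ell_k(u \pm r) > C$.

Under Assumption \ref{as:dist}, let
$\mathsf{B}(\nu,z) = \phi(\nu) - \phi(z) - \nabla \phi(z) \cdot (\nu - z)$,
whose gradient in $z$ is $G(z)(z - \nu)$.  Let $c > 0$ bound the eigenvalues of
$G$ on $U$ from below.  For a large integer $R$, put
$\nu = u - H(u) \xi / R$.  Choose samples of size $kR$ in which $\chi(y)$ has
average $\nu_k \to \nu$.  Then
$\ell_k(z) = R \, (\mathsf{B}(\nu_k,z) - \mathsf{B}(\nu_k,u))$.  These
functions and their gradients converge uniformly on $U$, with
\[
\nabla \ell(z) = R \, G(z)(z-u) + G(z) H(u) \, \xi.
\]
This gives (iii).  Integration along segments yields
$\ell(z) \geq \xi \cdot (z-u) + (Rc/2 - C') |z-u|^2$ with $C'$ independent of
$R$, and so (i) holds for large $R$.  The function $\mathsf{B}(\nu_k,\cdot)$
increases along rays from $\nu_k$.  Once $|\nu_k - u| \leq r/2$, it is
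therefore at least $c r^2 / 8$ outside $U$.  Since
$R \, \mathsf{B}(\nu,u) = O(1/R)$, property (ii) holds for large $R$.  In the
setting of Remark \ref{re:boundary}, it extends to the boundary by continuity.

Now let \eqref{eq:proximal} hold whenever $|z_i - x_i| \leq r_0$ for all $i$.
Choose
\[
C > \sigma + P(x) + \sum_{i=1}^n (r_0 |\zeta_i| + 1).
\]
Apply the construction at each design point with $u = x_i$, $\xi = - \zeta_i$,
and a ball $U_i$ of radius at most $r_0$, and pool the samples.  With
$\lambda = k$, a fit is a minimizer of $\sum_i \ell_{ik}(z_i) + P(z)$.  This
function equals $P(x)$ at $x$.  For large $k$ it exceeds $P(x)$ outside the
compact set $U_1 \times \cdots \times U_n$, by (i) and (ii).  By lower
semicontinuity, fits exist, and they lie in this set.  For any fit $x^k$,
property (i) and \eqref{eq:proximal} give
$(C - \sigma) |x^k - x|^2 \leq o(1)$.  Hence $x^k \to x$, and (iii) yields the
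convergence of the directional derivatives.  \qed

\section{Models for Theorem \ref{th:three}}  \label{app:models}

Let $n \geq 4$, and let $z_1 < \cdots < z_n$ be such that
$(z_3 - z_2)/(z_2 - z_1)$ is irrational.  All models below are closed and
invariant under shifts, so $\cW$ is one of the listed sets.  By Theorem
\ref{th:symmetry}, a weight is enforced exactly when its flow preserves the
model.

The model $x_i = \alpha + z_i$ enforces only constants, because an enforced
weight must have the incommensurable periods $z_2 - z_1$ and $z_3 - z_2$.

The model $x_i = \alpha + \beta z_i$ enforces $1$ and $u$, but not $u^2$.  On
the scale $s = e^{-au}$, the weights $e^{au}$, $1$, and $e^{-au}$ become
multiples of the fields $1$, $s$, and $s^2$.  Hence the model
$e^{-a x_i} = \alpha + \beta z_i$ enforces $1$ and $e^{au}$, but not $e^{-au}$.
This gives both sets in (b).

For (c), let $(f_1,f_2)$ be $(1,u)$, $(e^{-au/2}, e^{au/2})$, or
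$(\cos(au/2), \sin(au/2))$.  The respective space is spanned by $f_1^2$,
$f_1 f_2$, and $f_2^2$.  Let $M$ consist of the configurations for which
\[
(\alpha + \beta z_i) f_1(x_i) = (\gamma + \delta z_i) f_2(x_i),
\qquad i = 1, \ldots, n,
\]
for some $(\alpha,\beta,\gamma,\delta) \neq 0$.  This is a rank condition, so
$M$ is closed.  The Wronskian of $f_1$ and $f_2$ is constant.  Therefore, along
the flow of any weight in the space, the ratio $f_2/f_1$ solves a Riccati
equation with constant coefficients and changes by a fractional linear map of
the projective line.  Such maps preserve $M$.  The only larger sets in the list
are those in (d) and (e).  Now $M$ contains configurations with distinct
entries in an arbitrarily short interval, and under (d) or (e) it would contain
a neighborhood of one of them.  This is impossible, because near such a
configuration three entries determine the others.

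Finally, the model $x_2 = x_1 + \omega$ enforces exactly the weights with
period $\omega$, and the isotonic model $x_1 \leq \cdots \leq x_n$ enforces all
weights by Corollary \ref{co:full}.

\end{document}
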